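# The Probabilistic $p$-Center problem under Pressure: a bicriteria approximation scheme on planar graphs and the complexity on trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Probabilistic $p$-Center problem under Pressure (Min P$p$CP), $p$ shelters are placed on a graph before a fire breaks out at one random vertex. Evacuation paths must avoid that vertex, and the people on it may flee along any incident edge. The objective is the expected value of the longest evacuation distance. Demange, Haddad and Murat gave approximation algorithms for edge lengths within a factor 2 of each other. They asked what can be done with general lengths and whether the problem is polynomial on trees.

Our main result holds for all planar graphs, with arbitrary positive lengths and fire probabilities. For every fixed $\varepsilon>0$, we compute in polynomial time at most $(1+\varepsilon)p$ shelters whose value is at most $1+\varepsilon$ times the optimum for $p$ shelters. By known hardness results, the extra shelters cannot be avoided unless P = NP. We also settle the case of trees. The problem is NP-hard there, even with unit lengths and uniform probabilities. For arbitrary positive lengths and probabilities, it has an efficient polynomial-time approximation scheme on trees that uses no extra shelter.

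## 1. Introduction

Min P$p$CP models the location of wildfire shelters (Demange et al., 2018, 2020a). The vertices of a graph are the zones of a landscape, and the edges join neighboring zones. Shelters are built first. Then one zone catches fire and everybody moves to a shelter that is still accessible. Since the graph describes a landscape, planar graphs are the central case.

Demange et al. (2020a) proved that, unless P = NP, no ratio below $56/55$ can be guaranteed, even on subgraphs of grids with unit lengths. On the positive side, they obtained the ratio $4\overline{\deg}(G)+2$ for lengths in an interval $[\ell,2\ell]$, where $\overline{\deg}(G)$ is the average degree, and the ratio 3 on trees with unit lengths. These algorithms look for a feasible solution of small ordinary radius. The same paper shows that, with general lengths, such a solution can be arbitrarily bad, even on a path. It asks for algorithms that handle general lengths, for a narrower gap between the bounds, and for the complexity on trees.

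We show that on planar graphs the hardness of approximation disappears as soon as the budget is slightly flexible. An arbitrarily small fixed percentage of extra shelters lets us come arbitrarily close to the optimum, whatever the lengths, degrees and probabilities. The same holds for the robust variant, which minimizes the worst evacuation radius. On trees no extra shelter is needed. Exact optimization on trees is nevertheless NP-hard, whereas Min $p$-Center is polynomial there (Kariv and Hakimi, 1979).

| Instance class | Shelters | Earlier results | This paper |
|---|---|---|---|
| Trees, unit lengths | $p$ | ratio 3, complexity open | **NP-hard, no FPTAS** (Th. 1) |
| Trees, any lengths | $p$ | open | **ratio $1+\varepsilon$** (Th. 2) |
| Planar, degree $\le3$, unit lengths | $p$ | ratio 14, none below $20/19$ | |
| Planar, any lengths | $(1+\varepsilon)p$ | open | **ratio $1+\varepsilon$** (Th. 3) |

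*Table 1. Results for Min P$p$CP. Ratios refer to the optimum with $p$ shelters. The absence of an FPTAS and the bound $20/19$ assume P ≠ NP.*

Section 2 defines the problem and discusses related work. Section 3 proves the hardness result, and Section 4 presents the two approximation schemes.

## 2. The Probabilistic $p$-Center problem under Pressure

### 2.1. Definition of the problem

Let $G=(V,E)$ be a simple connected graph with $n\ge3$ vertices and positive rational edge lengths $\ell_{uv}$. We write $d$ for its distance and $N(s)$ for the set of neighbors of $s$. The *radius* of a set $C\subseteq V$ of shelters is $r(C)=\max_v d(v,C)$.

In *scenario* $s$, the vertex $s$ is on fire. This has a positive rational probability $\pi_s$, with $\sum_s\pi_s=1$. The original model is the case $\pi_s=1/n$. For $v\ne s$, let $d^s(v,C)$ be the distance in $G-s$ from $v$ to $C\setminus\{s\}$, which may be infinite. The *evacuation radius* $r^s(C)$ is the largest of the following *evacuation distances*:

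$$
d^s(v,C)\quad(v\neq s),\qquad\text{and, if } s\notin C,\qquad \ell_{sv}+d^s(v,C)\quad(v\in N(s)). \tag{1}
$$

The second group expresses the pressure on the people at $s$. Without a shelter of their own, they may first run to any neighbor. Note that $r^s(C)\ge r(C)$.

> **Min P$p$CP**
> **Instance:** $G$, its lengths and probabilities, and an integer $p$.
> **Feasible solutions:** sets $C$ with $|C|\le p$ and $r^s(C)<\infty$ for all $s$.
> **Objective:** minimize $\mathbb E(C)=\sum_s\pi_s\,r^s(C)$.

The *robust variant* (Demange et al., 2020b) minimizes $\max_s r^s(C)$ instead.

### 2.2. Related work

Demange et al. (2018) solved Min P$p$CP on paths and cycles with unit lengths and proved the bound $20/19$ of Table 1. To our knowledge, the guarantees of Demange et al. (2020a) are the best published ones. In the usual fault-tolerant center problems (Chaudhuri et al., 1998; Khuller et al., 2000), facilities fail but distances do not change.

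For the ordinary Min $p$-Center problem on planar graphs, Eisenstat et al. (2014) gave a scheme with $(1+\varepsilon)p$ centers and ratio $1+\varepsilon$, and Fox-Epstein et al. (2019) gave an efficient one. Browne and Chang (2026) obtained a constant ratio for the vertex-weighted covering version without relaxing the radius. These results concern one metric and one radius. Min P$p$CP has $n$ metrics and $n$ radii. The radii may differ by arbitrary factors and must be traded against each other.

We use several known ideas:

- Separators made of paths in the Voronoi cells of a set of centers appear in Marx and Pilipczuk (2015). Portals on separating paths are classical (see Thorup, 2004).
- We use the shifting technique of Baker (1994) twice, and a filtering step in the style of Lin and Vitter (1992).
- Cohen-Addad et al. (2019) begin their scheme for planar facility location with a solution for scaled-down opening costs that no single new facility improves. Section 4.4 adapts this idea. Here a scenario may improve only when many shelters are added together, so we apply it to a linear relaxation.

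### 2.3. Feasible solutions

Demange et al. (2020a) show that the existence of a feasible solution can be tested in polynomial time, and that every feasible solution contains all vertices of degree 1. We assume that a feasible solution exists and that $p<n$. Let $C^*$ be an optimal solution and $\mathrm{OPT}=\mathbb E(C^*)$. Then

$$
\min_e\ell_e\le r(C^*)\le \mathrm{OPT}\le\sum_e\ell_e. \tag{2}
$$

For $v\ne s$, let $B^s(v,t)=\{w\ne s: d^s(v,w)\le t\}$. This ball is empty if $t<0$, and otherwise induces a connected subgraph of $G-s$. For $t\ge0$, put

$$
\mathcal B(s,t)=\{B^s(v,t):v\ne s\}\ \cup\ \{\{s\}\cup B^s(v,t-\ell_{sv}):v\in N(s)\}.
$$

Directly from (1),

$$
r^s(C)\le t\iff C\text{ meets every member of }\mathcal B(s,t). \tag{3}
$$

Let $\mathcal T_s$ be the set of finite numbers of the form $d^s(v,w)$ or $\ell_{sv}+d^s(v,w)$. It has $O(n^2)$ elements, and $\mathcal B(s,t)$ changes only at values $t\in\mathcal T_s$.

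### 2.4. Further notation

In a rooted forest, the *root path* of a vertex joins it to the root of its tree. We identify paths with their vertex sets. For $y\in\mathbb R^V$ and $X\subseteq V$, we write $y(X)=\sum_{v\in X}y_v$.

We need two standard facts on tree decompositions (see Robertson and Seymour, 1984; Eppstein, 2000). Proofs are recalled in the Appendix.

**Lemma 1.** *The following can be computed in polynomial time.*

*(a) Given a connected planar graph and a rooted spanning tree: a tree decomposition in which every bag is a union of at most three root paths.*

*(b) Given a tree decomposition of a graph, nonnegative vertex weights of total $W$, and $\kappa>0$: at most $W/\kappa$ bags whose removal leaves only components of weight at most $\kappa$.*

## 3. Hardness result

In this section all lengths are 1 and all probabilities are $1/n$.

### 3.1. Blueprint of the proof

We reduce from Clique. Let $\Gamma$ be a graph with vertices $1,\dots,\nu$ and edges $e_1,\dots,e_m$, where $m\ge1$, and let $2\le k\le\nu$.

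We build a tree with a central vertex $o$ and one branch for each vertex of $\Gamma$. Once the leaves are equipped, $k$ shelters remain. Each branch has one very profitable site, so an optimal solution selects $k$ branches.

A further branch, the *handle*, represents the edges. The position of a fire on the handle controls the distance from $o$ to the nearest accessible shelter. This distance in turn decides which vertices are worst off. For each edge of $\Gamma$, there is one position at which the evacuation radius drops by 1 exactly when both ends of the edge are selected.

### 3.2. The transformation

A *leg of length $\lambda$ at $w$* is a path of $\lambda$ edges that starts at $w$ and whose other vertices are new. Set

$$
D=20m,\qquad R=25m,\qquad M=40m,\qquad I_{2j-1}=I_{2j}=e_j\quad(1\le j\le m).
$$

Thus each $I_t$ is a pair of vertices of $\Gamma$.

**Transformation 1.** The tree consists of:

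- the *handle* $o=h_0,h_1,\dots,h_{2m}$;
- for $1\le t\le2m$, the $t$-th *exit leg*, at $h_{t-1}$, of length $D+2-3t$, whose leaf is thus at distance $D+1-2t$ from $o$;
- a *guard leg* of length $M$ at $o$;
- for $1\le i\le\nu$, a *spine* $o=w_{i,0},w_{i,1},\dots,w_{i,D}=q_i$;
- for each $i$ and $1\le t\le2m$, a *test leg* at $w_{i,t}$, of length $M$ if $i\in I_t$ and $M-1$ otherwise;
- at each $q_i$, one leg of length 1 and $\Lambda$ *long legs* of length $2R$.

The number $\Lambda>k$ is fixed in Lemma 3. The vertex $q_i$ and its legs form the $i$-th *bush*. We let $p$ be the number of leaves plus $k$.

For a set $K$ of $k$ vertices of $\Gamma$, the *canonical solution* $C_K$ consists of all leaves and the vertices $q_i$ with $i\in K$. For any solution, put $z_i=0$ if it contains $q_i$, and $z_i=1$ otherwise. Then $d(q_i,C_K)=z_i$.

We repeatedly use the following observation. Consider a leg of length $\lambda$ at $w$ that is not on fire and has no shelter strictly between $w$ and its leaf. Let $x\le\lambda$ be the distance from $w$ to the nearest accessible shelter other than this leaf. Then the largest distance to a shelter along the leg is

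$$
\max_{0\le u\le\lambda}\min(u+x,\lambda-u)=\lfloor(\lambda+x)/2\rfloor. \tag{4}
$$

### 3.3. Relations between Min P$p$CP and cliques

**Lemma 2.** *Every canonical solution satisfies $r^s(C_K)\le2R$ for all $s$. Moreover,*

$$
n\,\mathbb E(C_K)=\beta+|\{j:e_j\not\subseteq K\}|,
$$

*where $\beta$ does not depend on $K$.*

**Proof.** First suppose there is no fire. The leaf $h_{2m}$ is the nearest shelter of every $h_t$ and every $w_{i,t}$ with $t\le2m$, at distance at most $4m$. By (4), the guard and test legs are within $22m$ of $C_K$. So are the exit legs and the spines. On a long leg, (4) gives $\lfloor(2R+z_i)/2\rfloor=R$. Hence $r(C_K)=R$. We distinguish five kinds of scenarios.

*Case 1: $s=h_t$ with $1\le t\le2m$.* The nearest accessible shelter of $o$ is the leaf of the $t$-th exit leg, at distance $D+1-2t$. For the test leg at $w_{i,t'}$, formula (4) therefore applies with

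$$
x=\min(t'+D+1-2t,\ D+z_i-t').
$$

If $t'<t$, the first term is at most $D-t$. If $t'>t$, the second one is. If $t'=t$, then $x=D-t+z_i$. Thus $\lambda+x=M+D-t+z_i$ when $t'=t$ and $i\in I_t$, and $\lambda+x\le M+D-t$ for all other test legs. The guard leg also has $\lambda+x=M+D+1-2t\le M+D-t$.

All evacuation distances on the handle, the exit legs and the spines, including those of $s$, are at most $D+1$. In the bushes they are at most $R$. Since $(M+D-t)/2\ge29m>R$,

$$
r^{h_t}(C_K)=\Big\lfloor\big(60m-t+\max_{i\in I_t}z_i\big)/2\Big\rfloor .
$$

For even $t$, this does not depend on $K$. For $t=2j-1$, it equals $30m-j$ if $e_j\subseteq K$, and $30m-j+1$ otherwise.

*Case 2: $s=o$, or $s=w_{i,t}$ with $1\le t\le2m$.* The people at $s$ may flee along the guard or test leg at $s$, whose length is $\lambda\in\{M-1,M\}$. Every other vertex of a spine or of the handle still has a shelter within $D+1$. By (4), all evacuation distances that do not involve the leg at $s$ are then at most $30m$. So $r^s(C_K)=\lambda$.

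*Case 3: $s=w_{i,t}$ with $2m<t<D$.* On the side of $o$, the vertices of this spine, including $s$, reach $h_{2m}$ within $D+2m\le R$. On the other side they reach a shelter of the bush within $D+1$. No other distance to $C_K$ changes. So $r^s(C_K)=R$.

*Case 4: $s$ is on an exit, guard or test leg at $w$, and $s\ne w$.* The nearest shelter of $w$ is still $h_{2m}$, so no distance to $C_K$ changes outside the leg. Inside it, evacuation distances depend only on the length of the leg, the position of $s$ and $d(w,h_{2m})$. They are at most $M+4m\le2R$. So $r^s(C_K)$ does not depend on $K$.

*Case 5: $s$ is in the $i$-th bush.* All vertices outside the bush remain within $R$ of a shelter, since the spine can use $h_{2m}$. The shelter outside the bush nearest to $q_i$ is $h_{2m}$, at distance $D+2m$. Hence $r^s(C_K)$ depends only on $z_i$ and the position of $s$ in the bush, and it is at most $2R$. The bushes are identical and exactly $k$ of them have $z_i=0$. So the sum over all these scenarios does not depend on $K$.

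Adding the five cases proves the lemma. ∎

**Lemma 3.** *One can compute a value $\Lambda$, polynomially bounded in $\nu$ and $m$, for which every optimal solution is canonical.*

**Proof.** For $z\in\{0,1\}$, define

$$
\psi(u,z)=\max\{R,\ 2R-u,\ \min(u,2R-1)+z\},\qquad \gamma(z)=\sum_{u=1}^{2R}\psi(u,z).
$$

Then $\gamma(0)+1\le\gamma(1)\le4R^2$. Put $\Theta=k\gamma(0)+(\nu-k)\gamma(1)$. Let $n_0=O(\nu m^2)$ be the number of vertices of the tree before the long legs are added, and set

$$
\Lambda=k(\Theta+1)+2Rn_0+1 .
$$

A feasible solution $C$ contains all leaves and at most $k$ other vertices. At each $q_i$, at least $\Lambda-k$ long legs therefore have no internal shelter. The midpoint of such a leg shows that $r(C)\ge R$.

Suppose the fire is on such a leg, at distance $u\ge1$ from $q_i$. If $u<2R$, the people at the fire travel $2R-u$ in one direction and at least $u+z_i$ in the other. If $u=2R$, the neighbor of the leaf travels at least $2R-1+z_i$. So $r^s(C)\ge\psi(u,z_i)$. Equality holds for canonical solutions, where no distance to a shelter changes outside the leg.

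With Lemma 2, this gives $n\,\mathbb E(C_K)\le\Lambda\Theta+2Rn_0$. If $C$ is not canonical, it contains fewer than $k$ of the $q_i$, and

$$
n\,\mathbb E(C)\ge(\Lambda-k)\sum_i\gamma(z_i)\ge(\Lambda-k)(\Theta+1)=\Lambda\Theta+2Rn_0+1 .
$$

So $C$ is not optimal. ∎

### 3.4. The theorem

**Theorem 1.** *Min P$p$CP is NP-hard on trees with unit lengths and uniform probabilities. Unless P = NP, it has no fully polynomial-time approximation scheme (FPTAS) on these instances.*

**Proof.** The tree is built in polynomial time. By Lemmas 2 and 3, an optimal solution has the form $C_K$, where $K$ spans as many edges as possible among the sets of $k$ vertices of $\Gamma$. So $K$ is a clique if and only if $\Gamma$ has a clique of size $k$.

For every feasible $C$, the number $n\,\mathbb E(C)$ is an integer smaller than $n^2$. A solution of ratio $1+n^{-2}$ is therefore optimal, which excludes an FPTAS. ∎

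## 4. Approximation results

From now on, lengths and probabilities are arbitrary positive rationals, and $0<\varepsilon\le1$. We write $|\mathcal I|$ for the encoding size of the instance.

### 4.1. An approximation scheme on trees

The reduction above uses many distinct distances below the radius. We first show that the problem is tractable when there are few.

**Lemma 4.** *Consider a tree with nonnegative integer lengths and an integer $\rho\ge0$. In time $(\rho+2)^{O(\rho+1)}|\mathcal I|^{O(1)}$, one can minimize $\sum_s\pi_s\max(\rho,r^s(C))$ subject to $|C|\le p$ and $r(C)\le\rho$.*

**Proof.** Given $C$, the *signature* of a vertex set $X$ seen from a vertex $s$ is the pair $(\mu,g)$ with

$$
\mu=d(s,C\cap X),\qquad g(i)=\max\{d(j,C\cap X):j\in X,\ d(j,s)=i\}\quad(0\le i\le\rho),
$$

where $\max\emptyset=-\infty$. If $\mu$ is finite, each $g(i)$ is $-\infty$ or an integer within $\rho$ of $\mu$. Otherwise each $g(i)$ is $\pm\infty$. So there are at most $(n+1)(2\rho+2)^{\rho+1}$ possible signatures for each $s$.

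We use two operations on signatures.

- *Merge.* If every path between $X$ and $X'$ contains $s$, the signature of $X\cup X'$ consists of $\min(\mu,\mu')$ and the function
$$i\mapsto\max\{\min(g(i),i+\mu'),\ \min(g'(i),i+\mu)\}.$$
We denote this operation by $\oplus$.
- *Shift.* If $X$ lies on the side of $s$ of an edge $sv$, its signature seen from $v$ consists of $\mu+\ell_{sv}$ and $i\mapsto g(i-\ell_{sv})$, where $g$ is $-\infty$ at negative arguments.

For $v\in N(s)$, let $\sigma_{s,v}$ be the signature, seen from $s$, of the component of $G-s$ containing $v$. Its first entry is $\ell_{sv}+d^s(v,C)$. If $r(C)\le\rho$, a vertex farther than $\rho$ from $s$ reaches a shelter within $\rho$ without meeting $s$. Hence $\max(\rho,r^s(C))$ is the least number $R_s\ge\rho$ that bounds all entries $g(i)$ of all $\sigma_{s,v}$ and, when $s\notin C$, also their entries $\mu$.

Replace each vertex $s$, with neighbors $v_1,\dots,v_a$, by a path of $a$ nodes, the $i$-th of which carries the edge to $v_i$. This gives a tree with $O(n)$ nodes. Label the $i$-th node of $s$ with:

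- a bit saying whether $s\in C$, and a bound $R_s\ge\rho$ that is $\rho$ or a distance of $G$;
- candidates for $\sigma_{s,v_i}$ and $\sigma_{v_i,s}$;
- two further signatures $\alpha_i$ and $\omega_i$.

We require that the bit and $R_s$ agree along the path of $s$, and that the two ends of an original edge agree on its two signatures. We also require that $\alpha_1$ be the signature of $\{s\}$, that $\omega_a$ be the signature of $\emptyset$, and that

$$
\alpha_{i+1}=\alpha_i\oplus\sigma_{s,v_i},\qquad \omega_{i-1}=\omega_i\oplus\sigma_{s,v_i},\qquad \sigma_{v_i,s}=\text{the shift of }\alpha_i\oplus\omega_i .
$$

Finally, $R_s$ must bound the entries of $\sigma_{s,v_i}$ as described above, and the first entry of $\alpha_i\oplus\sigma_{s,v_i}\oplus\omega_i$ must be at most $\rho$.

By induction on the size of the component it describes, each candidate is the true signature for the set $C$ given by the bits. The last condition then says $d(s,C)\le\rho$. Every condition involves one node or two adjacent nodes, and each node has $(\rho+2)^{O(\rho+1)}n^{O(1)}$ labels. Dynamic programming on this tree, with a counter for $|C|$, finds a valid labeling with $|C|\le p$ that minimizes $\sum_s\pi_sR_s$. ∎

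**Theorem 2.** *On trees, a solution $C$ with $|C|\le p$ and $\mathbb E(C)\le(1+\varepsilon)\mathrm{OPT}$ can be computed in time $(2/\varepsilon)^{O(1/\varepsilon)}|\mathcal I|^{O(1)}$.*

**Proof.** Try every positive distance as the value of $r(C^*)$, and put $\eta=\varepsilon r(C^*)/4$. Root the tree at a vertex $o$ and let $H(v)=\lfloor d(o,v)/\eta\rfloor$. Give each edge $uv$ the new length $|H(u)-H(v)|$. A tilde marks quantities computed with the new lengths.

If $w$ is the lowest common ancestor of $u$ and $v$, then $\tilde d(u,v)=H(u)+H(v)-2H(w)$. Hence $|\eta\tilde d(u,v)-d(u,v)|\le2\eta$. In a tree, each evacuation distance is a minimum of distances over a set of pairs that does not depend on the lengths. So $|\eta\tilde{\mathbb E}(C)-\mathbb E(C)|\le2\eta$ for every feasible $C$. Also $\tilde r(C^*)\le4/\varepsilon+2$.

Apply Lemma 4 for every integer $\rho\le4/\varepsilon+2$. For $\rho=\tilde r(C^*)$, the objective of the lemma equals $\tilde{\mathbb E}(C^*)$ at $C^*$. Its output therefore satisfies $\tilde{\mathbb E}(C)\le\tilde{\mathbb E}(C^*)$, and by (2),

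$$\mathbb E(C)\le\mathrm{OPT}+4\eta\le(1+\varepsilon)\mathrm{OPT}.$$

We return the best solution found. ∎

### 4.2. Blueprint of the scheme for planar graphs

For the rest of Section 4, $G$ is planar and $\delta=\varepsilon/8$. Compute a 2-approximate solution $A_0$ of Min $p$-Center (Hochbaum and Shmoys, 1985), and put $\eta=\delta\,r(A_0)$. By (2),

$$
|A_0|\le p,\qquad 0<\eta\le2\delta\,\mathrm{OPT}. \tag{5}
$$

The scheme has three ingredients.

1. The graph can be cut along paths of length at most $r(A_0)$. With $O(1/\delta)$ shelters on such a path, anybody who reaches it is within $\eta$ of a shelter, in every scenario (Section 4.3).
2. We compute a *reference solution* $A$ with $O(p/\delta^2)$ shelters. Its key property is that taking the worse of $A$ and $C^*$ in each scenario costs almost no more than $\mathrm{OPT}$ (Section 4.4).
3. We cut the graph into pieces that each contain few shelters of $A$. By the key property, $C^*$ can be replaced by $A$ in any collection of pieces. We use this both to bound the number of shelters per piece and to bound the treewidth of the interaction between pieces (Section 4.5).

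### 4.3. Separators that withstand a fire

**Lemma 5.** *On a path $Q$ of length at most $r(A_0)$, one can choose a set $P$ of at most $4/\delta$ vertices, called portals, that contains both ends of $Q$ and satisfies $d^s(w,P)\le\eta$ for all $w\in Q$ and $s\ne w$.*

**Proof.** Group the vertices of $Q$ by the value $\lfloor x/\eta\rfloor$, where $x$ is their distance along $Q$ from its first vertex. There are at most $1/\delta+1$ groups, and each is a subpath of length less than $\eta$. Take both ends of each group. The two subpaths from $w$ to the ends of its group share only $w$, so one of them avoids $s$. ∎

**Lemma 6.** *Let $F$ be a rooted spanning forest of $G$ with $k$ trees. The following can be computed in polynomial time.*

*(a) For nonnegative vertex weights of total $W$ and $\kappa>0$: a union $S$ of at most $2k+3W/\kappa$ root paths such that every component of $G-S$ has weight at most $\kappa$.*

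*(b) For an integer $h\ge2$: a union $S$ of at most $13k/h$ root paths such that every component of $G-S$ contains at most $h^2$ roots.*

**Proof.** Adding edges can only merge components, so we may assume that $G$ is a plane triangulation. Call the trees of $F$ *cells*. Contract the cells and run a breadth-first search from one of them. Let $k_i$ be the number of cells in layer $i$, and $V_i$ the set of their vertices.

Represent each edge of the search tree by an edge of $G$, called a *link*. Together, $F$ and the $k-1$ links form a spanning tree $T$, which we root at the root of the first cell. Fix the tree decomposition of Lemma 1(a) for $T$. Below, "root path" refers to $F$ unless $T$ is named.

*(a)* Let $S_0$ be the union of the root paths of the ends of the links. A path in a cell is covered by the root paths of its two ends. So the root path of $v$ in $T$ is covered by $S_0$ and the root path of $v$ in $F$. Every bag is thus covered by $S_0$ and three more root paths. Lemma 1(b) gives the result.

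*(b)* Select the indices $i\ge1$ in one residue class modulo $h$, chosen so that the sum of $k_i+k_{i+1}$ over the selected indices is at most $2k/h$.

**Claim.** *For each $i\ge1$, at most $2k_i+2k_{i+1}$ root paths separate the layers below $i$ from the layers above $i$.*

The layers below $i$ form one component $U_0$ of $G-V_i$. Every other component $U$ contains a cell of layer $i+1$, so there are at most $k_{i+1}$ of them. Extend $F[V_i]$ to a maximal spanning forest $T_i$ of $G[V_i]$. This adds at most $k_i$ edges. We show that, for each $U$, some fundamental cycle of $T_i$ in $G[V_i]$ separates $U$ from $U_0$.

Let $\partial$ be the sum modulo 2 of the boundaries of the faces incident with $U$. An edge with an end in $U$ lies on two such faces, so it is not in $\partial$. Both ends of an edge of $\partial$ are therefore outside $U$ and adjacent to $U$, which places them in $V_i$. Hence $\partial$ is a sum modulo 2 of fundamental cycles of $T_i$.

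No face is incident with both $U$ and $U_0$. A dual path from a face incident with $U$ to a face incident with $U_0$ thus crosses $\partial$ an odd number of times. It crosses one of these fundamental cycles an odd number of times. The connected sets $U$ and $U_0$ avoid that cycle, so they lie on opposite sides of it.

Now take the root paths of the ends of the edges of $T_i$ outside $F$, and of the ends of the edge defining each chosen cycle. They cover all the chosen cycles, which proves the claim.

Apply the claim to all selected indices. This gives a union $S_1$ of at most $4k/h$ root paths such that each component $Y$ of $G-S_1$ meets at most $h+1$ layers. A root path of $T$ meets at most one cell per layer, and meets it in a path. So every bag, restricted to $Y$, is covered by $6(h+1)$ root paths.

Apply Lemma 1(b) to each $Y$, with weight 1 on the roots and $\kappa=h^2$. At most $k/h^2$ restricted bags are chosen in total. Covering them takes at most $6(h+1)k/h^2\le9k/h$ further root paths. ∎

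### 4.4. The reference solution

Call a pair $(y,t)$ of vectors in $\mathbb Q_{\ge0}^V$ a *half cover* if $y(B)\ge1/2$ for all $s$ and all $B\in\mathcal B(s,t_s)$. The next lemma does not use planarity.

**Lemma 7.** *Given a rational $\lambda>0$, one can compute in polynomial time a half cover $(y,t)$ such that every feasible solution $C$ satisfies*

$$
y(V)\le p+\mathbb E(C)/\lambda,\qquad \sum_s\pi_s\max(t_s,r^s(C))\le\mathbb E(C)+2\lambda p .
$$

**Proof.** For $y\ge0$ and $\tau\ge0$, define

$$
g_s(y,\tau)=\max\Big(0,\ 1-\min_{B\in\mathcal B(s,\tau)}y(B)\Big),\qquad
f(y)=\lambda\,y(V)+\sum_s\pi_s\int_0^\infty g_s(y,\tau)\,d\tau .
$$

The function $g_s$ is nonincreasing in both arguments. In $\tau$, it is a right-continuous step function with breakpoints in $\mathcal T_s$.

Minimizing $f$ is a linear program of polynomial size. For each $s$ and each bounded step, introduce a nonnegative variable that is at least $1-y(B)$ for all sets $B$ of that step. On the last, unbounded step, require $y(B)\ge1$. By (3), the indicator vector of a feasible $C$ has $f(\mathbf 1_C)=\lambda|C|+\mathbb E(C)$. So a minimizer $y$ exists, and $\lambda y(V)\le f(\mathbf 1_C)$ gives the first inequality.

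Let $t_s$ be the least $\tau$ with $g_s(y,\tau)\le1/2$. Then $(y,t)$ is a half cover. By (3), $g_s(y+\mathbf 1_C,\tau)=0$ for $\tau\ge r^s(C)$. Hence

$$
f(y)\le f(y+\mathbf 1_C)\le\lambda\,y(V)+\lambda p+\sum_s\pi_s\int_0^{r^s(C)}g_s(y,\tau)\,d\tau ,
$$

and so

$$
\sum_s\pi_s\int_{r^s(C)}^\infty g_s(y,\tau)\,d\tau\le\lambda p .
$$

The integrand exceeds $1/2$ for $\tau<t_s$. Therefore $\sum_s\pi_s\max(0,t_s-r^s(C))\le2\lambda p$, which is the second inequality. ∎

**Lemma 8.** *From a half cover $(y,t)$, one can compute in polynomial time a set $A\supseteq A_0$ with $|A|=O((p+y(V))/\delta)$ and $r^s(A)\le t_s+\eta$ for all $s$.*

**Proof.** Take a shortest-path forest with root set $A_0$. Apply Lemma 6(a) with weights $y$ and $\kappa=1/4$. This gives a union $S$ of at most $2p+12y(V)$ paths, each of length at most $r(A_0)$. Let $A$ consist of $A_0$, the portals of these paths, and all vertices $s$ with $y_s\ge1/4$. The size bound follows.

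A ball $B^s(v,\tau)$ of weight more than $1/4$ is connected, so it contains a vertex $w\in S$. Since $w\ne s$, Lemma 5 gives $d^s(v,A)\le\tau+\eta$. This applies to every ball $B^s(v,t_s)$. If $s\notin A$, then $y_s<1/4$, so it also applies to $B^s(v,t_s-\ell_{sv})$ for every $v\in N(s)$. All the numbers in (1) are thus at most $t_s+\eta$. ∎

### 4.5. Reducing the number of shelters

**Proposition 1.** *Let $A\supseteq A_0$ and $|A|=O(p/\delta^2)$. In time $n^{O(\delta^{-11})}|\mathcal I|^{O(1)}$, one can compute a set $C$ with $|C|\le(1+2\delta)p$ such that every set $C'$ of at most $p$ vertices satisfies*

$$
\sum_s\pi_s\,r^s(C)\le\eta+\sum_s\pi_s\max(r^s(A),r^s(C')).
$$

*The same statement holds with both weighted sums replaced by maxima over $s$.*

**Proof.** Put

$$
h=\max\Big(2,\Big\lceil\frac{52|A|}{\delta^2p}\Big\rceil\Big)=O(\delta^{-4}),\qquad b=\Big\lceil\frac{|A|}{\delta p}\Big\rceil=O(\delta^{-3}).
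$$

*The pieces.* Apply Lemma 6(b) to a shortest-path forest with root set $A$. Let $S$ be the resulting union of root paths, and call the components of $G-S$ *pieces*. Each piece contains at most $h^2$ vertices of $A$. The root paths have length at most $r(A)\le r(A_0)$. Let $P$ be the set of their portals. A root path contains only one vertex of $A$, which is one of its ends. Hence

$$
A\cap S\subseteq P\subseteq S,\qquad |P|\le\frac{13|A|}{h}\cdot\frac4\delta\le\delta p. \tag{6}
$$

*Frozen pieces.* Let $J$ be the bipartite graph whose nodes are the vertices of $S$ and the pieces, where $s$ is adjacent to $Z$ if $s$ has a neighbor in $Z$. It is a minor of $G$, so it is planar.

Run a breadth-first search in each component of $J$. Within a component, layers of pieces alternate with layers of vertices of $S$. Give a piece in layer $i$ the index $\lfloor i/2\rfloor$. Choose a residue modulo $b$ such that the pieces with index in this class contain at most $|A|/b\le\delta p$ vertices of $A$ in total. Call these pieces *frozen*, and let $J'$ be $J$ without them.

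Each component of $J'$ lies in at most $2b-1$ consecutive layers. Apply Lemma 1(a) to the search trees and restrict the bags to each such component. This gives a tree decomposition of $J'$ with bags of size less than $6b$.

*A surrogate objective.* Call a set $C$ *admissible* if:

- $P\subseteq C$ and $|C|\le(1+2\delta)p$;
- $|C\cap Z|\le h^2$ for every piece $Z$;
- $C\cap Z=A\cap Z$ for every frozen piece $Z$.

Let $\varphi_s(C)$ be the largest of the terms

$$
d^s(v,C\cup S)\quad(v\ne s),\qquad\text{and, if }s\notin C,\qquad \ell_{sv}+d^s(v,C\cup S)\quad(v\in N(s)). \tag{7}
$$

In other words, an evacuation path may stop as soon as it reaches $S\setminus\{s\}$. By Lemma 5, such a path can be continued to a portal. So every admissible $C$ satisfies

$$
r^s(C)\le\varphi_s(C)+\eta. \tag{8}
$$

A path of $G-s$ can leave a piece only through $S\setminus\{s\}$. Hence, for every set $C$ and every $v\ne s$ in a piece $Z$,

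$$
d^s(v,C\cup S)=d^s(v,(C\cap Z)\cup S). \tag{9}
$$

**Claim 1.** *For every $C'$ with $|C'|\le p$, some admissible $C$ satisfies $\varphi_s(C)\le\max(r^s(A),r^s(C'))$ for all $s$.*

For each piece $Z$, let $X_Z=A$ if $Z$ is frozen or $|C'\cap Z|>h^2$, and let $X_Z=C'$ otherwise. Put

$$
C=P\cup(C'\cap S)\cup\bigcup_Z(X_Z\cap Z).
$$

In a piece that is not frozen, $C$ has no more shelters than $C'$. The frozen pieces and $P$ each add at most $\delta p$. So $C$ is admissible.

Let $v\ne s$. If $v\in S$, then $d^s(v,C\cup S)=0$. If $v$ is in a piece $Z$, then $d^s(v,C\cup S)\le d^s(v,X_Z)$ by (9). This bounds the first group of terms in (7).

For the second group, suppose $s\notin C$. If $s\in S$, then $s$ is in neither $A$ nor $C'$, by (6) and the definition of $C$. So the second group of (1) is present for both sets, and the same bounds apply. If $s$ is in a piece $Z$, then $s\notin X_Z$ and $N(s)\subseteq Z\cup S$. Each term is then at most $\ell_{sv}+d^s(v,X_Z)\le r^s(X_Z)$. This proves Claim 1.

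**Claim 2.** *An admissible set minimizing $\sum_s\pi_s\varphi_s(C)$ can be found in time $n^{O(h^2b)}|\mathcal I|^{O(1)}$. The same holds for $\max_s\varphi_s(C)$.*

We have $\varphi_s(C)\ge r(C\cup S)$ for all $s$. It therefore suffices to try every distance $\rho$ of $G$, including 0, and to minimize $\sum_s\pi_s\max(\rho,\varphi_s(C))$ over the admissible sets with $r(C\cup S)\le\rho$. As in (9), the last condition is a separate condition on each $C\cap Z$.

Suppose $s$ is neither in a piece $Z$ nor adjacent to it. Then the terms of (7) with $v\in Z$ equal $d(v,C\cup S)\le\rho$ and can be ignored. The terms with $v\in S$ depend only on whether $s\in C$. We can thus describe the problem by one variable per node of $J$.

- The variable of a piece $Z$ is $C\cap Z$. It has at most $(n+1)^{h^2}$ values, and at most one if $Z$ is frozen. By (9), it determines $\max(\rho,\varphi_s(C))$ for every $s\in Z$. Its cost is the sum of these numbers, weighted by $\pi_s$.
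- The variable of $s\in S$ consists of a bit saying whether $s\in C$, forced to 1 if $s\in P$, and a number $R_s\in\mathcal T_s\cup\{\rho\}$ with $R_s\ge\rho$. Its cost is $\pi_sR_s$. We require $R_s$ to bound the terms of (7) with $v\in S$.
- For each edge $sZ$ of $J$, we require $R_s$ to bound the terms of (7) with $v\in Z$. By (9), this involves only the variables of $s$ and $Z$.

For a given $C$, the least valid choice of $R_s$ is $\max(\rho,\varphi_s(C))$ whenever this number is finite. So the formulation is exact for the sets of finite value. If there is none, any admissible set is a minimizer, for instance $P$ together with the vertices of $A$ in frozen pieces.

After the frozen variables are substituted, every constraint involves one node or one edge of $J'$, except for the bound on $|C|$. We run dynamic programming over the tree decomposition of $J'$. A table entry is indexed by the values of the variables in a bag and by the number of shelters chosen so far. There are $n^{O(h^2b)}$ entries. For the second objective, we drop the weights and combine costs by maxima. This proves Claim 2.

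The two claims and (8) prove the proposition, since $h^2b=O(\delta^{-11})$. ∎

### 4.6. The theorem

> **Algorithm 1.** Approximation scheme on planar graphs.
>
> 1. Compute $A_0$.
> 2. For each $U=2^i\min_e\ell_e$, with $i\ge0$ and $U\le2\sum_e\ell_e$:
>    - compute the half cover $(y,t)$ of Lemma 7 for $\lambda=\delta U/p$;
>    - if $y(V)\le p+p/\delta$, compute $A$ by Lemma 8 and then $C$ by Proposition 1.
> 3. Return the computed set $C$ with the smallest value $\mathbb E(C)$.

**Theorem 3.** *Consider a feasible instance of Min P$p$CP on a planar graph with positive rational lengths and probabilities, and let $0<\varepsilon\le1$. In time $n^{O(\varepsilon^{-11})}|\mathcal I|^{O(1)}$, Algorithm 1 returns a set $C$ with*

$$
|C|\le(1+\varepsilon)p\qquad\text{and}\qquad\mathbb E(C)\le(1+\varepsilon)\,\mathrm{OPT}.
$$

**Proof.** The number of values of $U$ is polynomial in $|\mathcal I|$. The test in step 2 ensures $|A|=O(p/\delta^2)$. So Proposition 1 gives the running time and the bound on $|C|$.

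By (2), some $U$ satisfies $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$. For this value, Lemma 7 applied to $C^*$ gives $y(V)\le p+p/\delta$, so the test succeeds. Proposition 1, Lemma 8, Lemma 7 and (5) then give, in this order,

$$
\begin{aligned}
\mathbb E(C)&\le\eta+\sum_s\pi_s\max(r^s(A),r^s(C^*))\\
&\le2\eta+\sum_s\pi_s\max(t_s,r^s(C^*))\\
&\le2\eta+\mathrm{OPT}+2\delta U\\
&\le(1+8\delta)\,\mathrm{OPT}.
\end{aligned}
$$

Since $\delta=\varepsilon/8$, the proof is complete. ∎

**Corollary 1.** *On planar graphs, the robust variant admits the same guarantee in the same time: at most $(1+\varepsilon)p$ shelters, with a worst evacuation radius at most $1+\varepsilon$ times the optimum $R^*$ for $p$ shelters.*

**Proof.** By linear programming, find the least $\tau\in\bigcup_s\mathcal T_s$ for which some $y\ge0$ has $y(V)\le p$ and $y(B)\ge1$ for all $s$ and all $B\in\mathcal B(s,\tau)$. By (3), $\tau\le R^*$. Apply Lemma 8 with $t_s=\tau$ for all $s$, and then the second form of Proposition 1. The result has value at most $R^*+2\eta$. As in (5), $\eta\le2\delta R^*$. ∎

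## 5. Conclusion

On trees, Min P$p$CP is NP-hard and has an efficient approximation scheme, but no FPTAS unless P = NP. On planar graphs, where a scheme with $p$ shelters is excluded unless P = NP, a scheme exists with $(1+\varepsilon)p$ shelters. Both algorithms allow arbitrary positive lengths and probabilities.

The exponent in Theorem 3 is far too large for practical use. A natural question is whether the time can be reduced to $f(\varepsilon)|\mathcal I|^{O(1)}$, as it can for Min $p$-Center. Our hardness proof uses vertices of large degree, so the exact complexity on trees of bounded degree is not settled here.

## Appendix. Proof of Lemma 1

*(a)* Graphs with fewer than three vertices are trivial. Otherwise, extend the graph to a plane triangulation, and let $T$ be the given spanning tree. The duals of the edges outside $T$ form a spanning tree $T^*$ of the dual graph. Give each face the bag formed by the root paths of its three corners. Every edge lies in a bag.

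The bags containing a vertex $v$ are those of the faces incident with the subtree of $T$ rooted at $v$. A closed curve running closely around this subtree visits exactly these faces. It crosses at most one edge of $T$, the edge from $v$ to its parent, and crosses it once. So these faces are connected in $T^*$.

*(b)* Root the decomposition tree. While the remaining vertices weigh more than $\kappa$, take a lowest node such that the remaining vertices in the bags of its subtree weigh more than $\kappa$. Select the bag of this node, and discard all vertices in the bags of its subtree.

Each step discards weight more than $\kappa$, so at most $W/\kappa$ bags are selected. After the selected bags are removed, a component either consists of vertices that were never discarded, or consists of vertices discarded in one step and lying under a single child of the selected node. In both cases its weight is at most $\kappa$. ∎
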